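# The Limits of Score Design for Motif-Finding Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Peikert [Pei04] proposed finding motifs with a Metropolis chain whose scoring function is left to the user. He left open whether this approach can guarantee a good motif on every input. A lower bound for any one score would leave room for a cleverer score.

We prove a lower bound for all scores that depend only on the selected substrings and on the counts of short words in the input. Suppose there are $n$ sequences with $m$ offsets each, the motif length $k$ is at least a large multiple of $\log n$, and $m$ is at least a large power of $k$. For every such score there is an input with a perfectly conserved motif, and an initial state, from which the chain needs $m^{\Omega(n)}$ steps at every fixed temperature to beat the trivial consensus value $1/4$ by a given constant. For scores that see only the selected substrings, and for suitable large $m$, we also determine the best worst-case time to find a perfect motif, up to polynomial factors, in terms of how repetitive the input is. A Pólya urn score attains it.

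## 1 Introduction

### 1.1 Motifs and Scores

An input to the motif-finding problem consists of $n\ge2$ DNA sequences $s_1,\dots,s_n$, each of length $m+k-1$. A *state* $x\in\Omega=[m]^n$ selects one *window* $v_i=s_i[x_i\dots x_i+k-1]$ from each sequence. Stack these windows as the rows of a matrix. The *consensus* $\mathrm{con}(x)$ is the relative frequency of the most common letter in a column, averaged over the $k$ columns. Every state has consensus at least $1/4$. Consensus $1$ is attainable exactly when some word of length $k$ occurs in every sequence, and we call such a word a *perfect motif*.

A search algorithm need not be guided by the consensus itself. It may use any *score* $f:\Omega\to[0,1]$. We say that a score has *order* $\ell$ if it is a function of the tuple $(v_1,\dots,v_n)$ and of the number of times each word of length at most $\ell$ occurs in each sequence. A score of order $0$ is called *plain*. The function may depend on $n$, $k$ and $m$, and it need not be symmetric or efficiently computable.

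Consensus, sum-of-pairs and information content are plain. Scores that correct for a Markov background model estimated from the input have small positive order. Some restriction of this kind is necessary, because a score that can read the whole input can solve the problem by itself and then reward the answer.

### 1.2 The Metropolis Method

Given a score and a parameter $\lambda\ge1$, the Metropolis chain $\mathbb C(\lambda)$ moves one window at a time and has stationary distribution $\pi(x)\propto\lambda^{f(x)}$. To turn it into an algorithm with a guarantee, one proves that it mixes rapidly and that good states have noticeable mass under $\pi$. The number of steps needed is then about the mixing time divided by that mass. We ask whether some score can make this ratio small on every input.

### 1.3 Prior Work

Sampling methods for motif finding go back to Lawrence *et al* [LAB+93]. Peikert [Pei04] showed that $\mathbb C(\lambda)$ mixes rapidly for every score when $\lambda$ is polynomial. He bounded the mass of nearly optimal states under a growth condition on the scores, and listed an unconditional approximation guarantee as further work. Computational hardness is no obstacle, since Li, Ma and Wang [LMW02] gave a polynomial-time approximation scheme for the consensus objective.

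Woodard and Rosenthal [WR13] proved that a Gibbs sampler for a particular Bayesian motif model mixes exponentially slowly when the data contain several true motifs. Their result concerns one score, and it does not prevent the sampler from finding one of those motifs.

For other problems, bottleneck arguments against the Metropolis process go back to Sasaki [Sas91] and Jerrum [Jer92]. Chen, Mikulincer, Reichman and Wein [CMRW25] prove inapproximability results for independent sets, with a fixed objective and arbitrary temperature schedules. They duplicate misleading choices, as we do. Chen, Mossel and Zadik [CMZ23] prove a quasi-polynomial bound for planted clique that holds for every score depending only on the size of the clique. Guiding a local search by a function other than the objective is known as *non-oblivious* local search [KMSV98]. We know of no earlier motif-finding lower bound that allows an arbitrary function of the selected windows.

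### 1.4 Our Approach

We let the score choose its own trap. Among all ways of giving each sequence a decoy word, with no decoy used too often, we take the one that the score likes best. We repeat these decoys many times and plant a rarely used word as the motif. Moving a limited number of windows onto the motif gives another arrangement of the same kind, so it cannot raise the score. It does lose entropy, and this creates a bottleneck.

This idea gives the following results.

- For $k\ge C\ln n$ and $m\ge k^C$, no score of order up to $\epsilon k/12$ guarantees consensus $(1+3\gamma)/4$ in much fewer than $m^{(\gamma^2-\epsilon)n}$ steps from every initial state (Proposition 1). At $\gamma=1$ this is almost the cost of exhaustive search.
- Suppose the input has a perfect motif, and no word is more than $R$ times as abundant as that motif, in a sense defined in Section 2.4. For $k\ge C\ln n$ and suitable large $m$, the best plain score needs $R^r$ steps, up to polynomial factors, to align $r$ windows in the worst case (Propositions 2 and 4).
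- Exact repeats are not essential. For plain scores and suitable $k$ and $m$, an exponential bound holds on inputs with a nearly perfect motif in which no sequence repeats a window (Proposition 3).
- Some limit on the order is needed. A score of order $k$ gives rapid mixing and inverse-polynomial mass on the optimum whenever a word of length $k$ occurs exactly once in each sequence (Proposition 5).

The lower bounds keep $\lambda$ fixed during a run, and they concern a fixed initial state. For plain scores, this state may be prescribed in advance. They exclude the corresponding guarantees based on worst-case mixing time and stationary mass, but they do not extend to uniformly random restarts (see Section 3). They also need $m$ to be much larger than $k$. Proposition 1 covers the sequence length $n+k-1$ stated in [Pei04] when $C\ln n\le k\le n^{1/C}$, but not the case $m=k$ used in that paper's calculations.

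## 2 The Details

### 2.1 Background

**Basic definitions.** A step of $\mathbb C(\lambda)$ does nothing with probability $1/2$. Otherwise it forms $x'$ from $x$ by giving a uniformly random sequence a uniformly random offset, and it accepts $x'$ with probability $\min\{1,\lambda^{f(x')-f(x)}\}$. Write $P$ for the transition matrix. States that differ in exactly one index are *neighbors*, and for them
$$Q(x,x')=\pi(x)P(x,x')=\frac{\min\{\pi(x),\pi(x')\}}{2nm}.$$
The mixing time $\tau_x(\delta)$ is the number of steps after which the chain started at $x$ stays within variation distance $\delta$ of $\pi$.

Let $K_i(w)$ be the number of offsets in $s_i$ whose window is $w$. Once $f$ is fixed as a function of the windows, the law of the sequence of window tuples depends only on $\lambda$, the initial tuple and the numbers $K_i(w)$.

**Bounding the running time.** For lower bounds we use the standard bottleneck argument.

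**Lemma 1.** *Let $S,B\subseteq\Omega$ be disjoint, with $S$ nonempty. If the chain starts from $\pi$ conditioned on $S$, then it visits $B$ within $t$ steps with probability at most $t\,\pi(B)/\pi(S)$.*

*Proof.* The initial distribution is pointwise at most $\pi/\pi(S)$. By stationarity, so is every later distribution. Sum over the $t$ steps. □

For upper bounds we use the Dirichlet form
$$\mathcal E(g)=\sum_{\{x,x'\}}Q(x,x')\,(g(x)-g(x'))^2=\|g\|^2-\langle g,Pg\rangle .$$
The sum is over unordered pairs of neighbors, and the inner product is that of $L^2(\pi)$. The chain is lazy, so $P$ is positive semidefinite. If $\mathrm{Var}_\pi(g)\le T\mathcal E(g)$ for all $g$, then [Sin92]
$$\tau_x(\delta)\le\left\lceil T\left(\ln\pi(x)^{-1}+\ln\delta^{-1}\right)\right\rceil. \tag{1}$$

### 2.2 A Useful Family of Inputs

We build our inputs from words that resemble each other as little as possible.

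**Lemma 2.** *For every $\eta>0$ there is a $C$ such that, whenever $k\ge C\ln n$, there are $2n+1$ codewords of length $k$ with the following properties.*

*(a) Two substrings of the same length $h$, taken from different codewords, agree in at most $h/4+\eta k$ positions.*

*(b) No word of length at least $k/4$ occurs twice, either within one codeword or in two of them.*

*Proof.* Choose all letters uniformly and independently. By Hoeffding's inequality, a given pair of substrings violates (a) with probability at most $e^{-2\eta^2k}$. Two substrings of length $h$ at different locations are equal with probability $4^{-h}$, even if they overlap. The total failure probability is at most $(2n+1)^2(k^3e^{-2\eta^2k}+k^24^{-k/4})$, which is below $1$ for large $C$. □

**Segments.** Call the codewords $z_1,\dots,z_n$ and $y_1,\dots,y_{n+1}$. The word $z_i$ is a spacer used only in $s_i$, and $y_d$ is the word of *color* $d$. A *segment* of $s_i$ is a word $z_ip$, where the *insert* $p$ is a possibly empty substring of some $y_d$.

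Each $s_i$ will be a concatenation of segments of total length $m$, followed by the first $k-1$ letters of $z_i$. A window that starts in the segment $z_ip$ is therefore a substring of $z_ipz_i$, whatever segment comes next.

Equivalently, $s_i$ is read off a circular string of length $m$. Rotating the circle preserves the numbers $K_i(w)$. So for a plain score, a bad initial state can be moved to any prescribed state by rotating the sequences.

**Agreement between windows.** Take windows from two different sequences, starting in segments with inserts $p$ and $p'$. Suppose that one insert has length at most $\eta k$, or that $p$ and $p'$ are whole words of different colors. Then
$$\text{the two windows agree in at most }(1/4+5\eta)k\text{ positions.} \tag{2}$$
Indeed, each window consists of at most three pieces, so their boundaries cut the $k$ positions into at most five intervals. Each interval either compares substrings of different codewords or has length at most $\eta k$. In both cases an interval of length $h$ contributes at most $h/4+\eta k$ agreements.

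**Lemma 3.** *Suppose the windows of $x$ are colored so that no color is used more than $\sigma n$ times, and windows of different colors agree in at most $(1/4+6\eta)k$ positions. Then $\mathrm{con}(x)\le(1+3\sqrt{\sigma+8\eta})/4$.*

*Proof.* Choose a column and two rows uniformly and independently. The rows have the same color with probability at most $\sigma$, so the two letters agree with probability at most $1/4+6\eta+3\sigma/4$.

In a column whose most common letter has frequency $(1+3\gamma)/4$, they agree with probability at least
$$\left(\frac{1+3\gamma}4\right)^2+3\left(\frac{1-\gamma}4\right)^2=\frac{1+3\gamma^2}4 .$$
By convexity, the same lower bound holds overall when $\mathrm{con}(x)=(1+3\gamma)/4$. Comparing the two bounds gives $\gamma^2\le\sigma+8\eta$. □

**Hiding a word from the background counts.** We use a rearrangement that preserves short-word counts, in the spirit of [Ukk92]. Fix $1\le\ell<k$. For a codeword $y$, define two lists of $k-\ell+1$ inserts:

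- the *intact* list consists of $y$ and the words $y[j+1\dots j+\ell-1]$ for $1\le j\le k-\ell$;
- the *shredded* list consists of the words $y[j\dots j+\ell-1]$ for $1\le j\le k-\ell+1$.

Both lists have total length $(k-\ell+1)\ell$.

**Lemma 4.** *Replacing the segments of an intact list by those of the corresponding shredded list does not change the number of occurrences in $s_i$ of any word of length at most $\ell$.*

*Proof.* Fix such a word, write $\#(\cdot)$ for its number of occurrences, and put $z=z_i$. The number of occurrences starting in a segment $zp$ is $\#(zpz)-\#(z)$.

If $|w_2|=\ell-1$, then $\#(w_1w_2w_3)=\#(w_1w_2)+\#(w_2w_3)-\#(w_2)$ for all $w_1,w_3$. Applying this to each of the four terms below gives
$$\#(zw_1w_2w_3z)+\#(zw_2z)=\#(zw_1w_2z)+\#(zw_2w_3z).$$
Take $w_1w_2w_3=y[j\dots k]$ with $|w_1|=1$, and sum over $j=1,\dots,k-\ell$. The suffixes of $y$ telescope, leaving the intact list on the left and the shredded list on the right. □

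### 2.3 Applying the Family to an Arbitrary Score

**Proposition 1.** *For every $\epsilon\in(0,1)$ there is a $C$ with the following property. Let $n\ge C$, $k\ge C\ln n$, $m\ge k^C$ and $\gamma\in(0,1]$. For every score of order at most $\epsilon k/12$, there are an input with a perfect motif and a state $x$ such that, for all $\lambda\ge1$ and $t\ge1$,*
$$\Pr\left[\mathbb C(\lambda)\text{ started at }x\text{ reaches consensus at least }\tfrac{1+3\gamma}4\text{ within }t\text{ steps}\right]\le t\,m^{-(\gamma^2-\epsilon)n}.$$
*If the score is plain, $x$ may be prescribed in advance. If $m\ge(nk)^C$, the motif may be required to occur exactly once in each sequence.*

*Proof.* We first describe a family of inputs with identical background counts. Next we use the score to select one of them. Finally we exhibit a bottleneck in the selected input.

We may assume $\gamma^2>\epsilon$. Put
$$\eta=\epsilon/12,\qquad \ell=\lfloor\eta k\rfloor,\qquad q=\lceil1/\eta\rceil,\qquad \sigma=\gamma^2-9\eta>3\eta .$$
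For large $C$ we have $\ell\ge1$ and $n\ge q$. We use the colors $1,\dots,q$.

A *block* of color $d$ in $s_i$ is the concatenation of the segments with the following inserts: the empty word, the first letter of $y_1$, the intact list of $y_d$, and the shredded lists of the other $q-1$ colors. All blocks have the same length $L$, and $k^2\le L\le3qk^2$. For large $C$, therefore,
$$4L^2\le m^\eta. \tag{3}$$
Let $V_i(d)$ be the set of windows that start in such a block.

Given a coloring $c\in[q]^n$ and a color $*\in[q]$, build $s_i$ from one block of color $*$ followed by $\lfloor m/L\rfloor-2$ blocks of color $c_i$. At least $k^2$ of the $m$ positions remain. We fill them exactly with copies of the first two segments of a block, which have lengths $k$ and $k+1$, in a way that does not depend on $c$ or $*$. The word $y_*$ is a perfect motif.

By Lemma 4, all these inputs have the same counts of words of length at most $\ell$. On all of them, the score is therefore one fixed function $F(v_1,\dots,v_n)$.

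Call a coloring *spread* if it uses no color more than $\sigma n$ times. Spread colorings exist, because $\lceil n/q\rceil\le2\eta n$. Among all spread colorings $c$ and all tuples $v\in\prod_iV_i(c_i)$, choose a pair $(c,v)$ that maximizes $F(v)$. Let $*$ be a color that $c$ uses at most $n/q\le\eta n$ times. This determines our input.

Give an offset of $s_i$ the color $*$ if it lies in the first block, and the color $c_i$ otherwise. The window at an offset of color $d$ belongs to $V_i(d)$. Define the *level* of a state to be the number of its offsets that lie in first blocks, and put
$$j=\lfloor(\sigma-\eta)n\rfloor\ge(\gamma^2-11\eta)n .$$
Every state of level at most $j$ has a spread coloring. By the choice of $v$, its score is at most $F(v)$. By (2) and Lemma 3, its consensus is less than $(1+3\gamma)/4$. A step changes the level by at most one, so a chain started at level $0$ must visit level $j$ before it succeeds.

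Let $B$ be the set of states of level $j$, and let $S$ be the set of states of level $0$ whose window tuple is $v$. Each $v_i$ occurs in every block of color $c_i$, so
$$|S|\ge(\lfloor m/L\rfloor-2)^n\ge\left(\frac m{2L}\right)^n,\qquad |B|\le\binom njL^jm^{n-j}\le(2L)^nm^{n-j}.$$
No state of $B$ scores more than the states of $S$. By (3), for every $\lambda\ge1$,
$$\frac{\pi(B)}{\pi(S)}\le\frac{|B|}{|S|}\le(4L^2)^nm^{-j}\le m^{-(\gamma^2-\epsilon)n}.$$
Lemma 1 gives the claimed bound for a random start in $S$. All states of $S$ have the same windows, and hence the same probability of success, so the bound holds for each of them. For a plain score, rotation moves such a state to any prescribed one.

If $m\ge(nk)^C$, we use $q=n+1$ instead. Inequality (3) still holds, and we can choose a color $*$ that $c$ does not use. A window equal to $y_*$ has a piece of length at least $k/3$ inside one spacer or insert. By Lemma 2(b), and since $\ell<k/3$, that window must be the single intact copy of $y_*$. □

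This limits the method of Section 1.2 directly. Let $G$ be the set of states with consensus at least $(1+3\gamma)/4$ in the input just constructed, where $\gamma^2>\epsilon$. After $\tau_x(\pi(G)/2)$ steps the chain is in $G$ with probability at least $\pi(G)/2$. Hence, for every $\lambda\ge1$,
$$\frac{\tau_x(\pi(G)/2)}{\pi(G)}\ge\frac12\,m^{(\gamma^2-\epsilon)n}.$$
This bounds the true mixing time, so no change of analytical technique can avoid it.

### 2.4 The Price of Repeats

The preceding inputs contain many more decoys than copies of the motif. We now ask how much of an excess is needed. For a perfect motif $u$, define the *abundance ratio*
$$R(u)=\max_w\frac1n\sum_{i=1}^n\frac{K_i(w)}{K_i(u)},$$
so that $1\le R(u)\le m$. If $u$ occurs exactly once in each sequence, then $nR(u)$ is the number of occurrences of the most frequent word of length $k$.

To get a tight bound, we average over colorings before maximizing, and we repeat each decoy in inverse proportion to the number of sequences that contain it.

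**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $k\ge C\ln n$, $R\ge1$ and $2\le r\le n$, and let $m=2kM$ for an integer $M\ge Rn^2$. For every plain score, every $\lambda\ge1$, every initial state and every $t\ge1$, there is an input with a perfect motif $u$ and $R(u)\le R$ on which*
$$\Pr\left[\mathbb C(\lambda)\text{ reaches a state with }r\text{ equal windows within }t\text{ steps}\right]\le e^3\,t\,R^{-(r-1)}.$$

*Proof.* We use only the segments $z_iy_d$, which have length $2k$, and we call $d$ the color of the segment. For a coloring $c\in[n+1]^n$, let $\omega(c)$ be the sum of $\lambda^f$ over the $(2k)^n$ ways of starting the $i$th window in the segment $z_iy_{c_i}$ for every $i$.

The *type* of $c$ is the vector $N$ in which $N_d$ counts the indices of color $d$. Let $\Lambda(N)$ be the sum of $\omega(c)$ over the colorings of type $N$. Among the types with all entries at most $r-1$, choose $N$ to maximize $\Lambda(N)$. There are $n+1$ colors, so some color $*$ has $N_*=0$.

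Put $D=Rn-1$. For each color with $N_d>0$, define
$$a_d=\left\lceil\frac{MN_d}{N_d+D}\right\rceil,\qquad b_d=M-a_d .$$
Since $1\le N_d\le D$, both $MN_d/(N_d+D)$ and $MD/(N_d+D)$ are at least $n$. It follows that $b_d>0$ and
$$\frac{N_d}D\le\frac{a_d}{b_d}\le\frac{n+1}{n-1}\cdot\frac{N_d}D. \tag{4}$$
For each $c$ of type $N$, form an input in which $s_i$ has $a_{c_i}$ segments of color $*$ and $b_{c_i}$ segments of color $c_i$. It has the perfect motif $u=y_*$.

We first check the abundance ratio. Given two equal windows, their codeword boundaries cut the $k$ positions into at most three intervals, one of which has length at least $k/3$. By Lemma 2(b), the windows start at the same position within their segments. Applying Lemma 2(b) to the longer of their two pieces shows more: either all occurrences of a given window lie in one sequence, or they all start in segments of one color.

By (4), the quantity $\frac1n\sum_iK_i(w)/K_i(u)$ is at most $(1+D)/n=R$ in the first case. It is at most $N_db_d/(na_d)\le R$ for a color $d\ne*$, and at most $1$ for the color $*$. So $R(u)\le R$.

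Define the level of a state to be the number of its windows that start in segments of color $*$. Every other color appears in fewer than $r$ sequences, so a state with $r$ equal windows has level at least $r$.

Let $Z_j(c)$ be the sum of $\lambda^f$ over level $j$ in the input for $c$. Write $c^A$ for $c$ with the indices in $A$ recolored $*$, and put $\beta=\prod_db_d^{N_d}$. Then
$$Z_j(c)=\beta\sum_{|A|=j}\omega(c^A)\prod_{i\in A}\frac{a_{c_i}}{b_{c_i}} .$$
Sum this over all $c$ of type $N$, grouping the pairs $(c,A)$ by the numbers $j_d$ of indices of color $d$ in $A$. These numbers determine the type $N'$ of $c^A$. Because $N_*=0$, each coloring of type $N'$ comes from exactly $j!/\prod_dj_d!$ pairs. For $j\le r-1$, the choice of $N$ gives $\Lambda(N')\le\Lambda(N)$. The multinomial theorem now yields
$$\sum_cZ_j(c)\le\beta\,\Lambda(N)\left(\sum_d\frac{a_d}{b_d}\right)^j=\left(\sum_d\frac{a_d}{b_d}\right)^j\sum_cZ_0(c). \tag{5}$$

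By (4) and $D\ge R(n-1)$,
$$\sum_d\frac{a_d}{b_d}\le\frac1R\left(1+\frac1{n-1}\right)\left(1+\frac2{n-1}\right).$$
So some $c$ satisfies $Z_{r-1}(c)\le e^3R^{-(r-1)}Z_0(c)$. Apply Lemma 1 to levels $0$ and $r-1$ of that input. Some state of level $0$ satisfies the claimed bound, and rotation moves it to the prescribed state. □

One might hope to escape by deleting repeated windows from each sequence. A few mutations defeat this remedy.

**Proposition 3.** *For every $\epsilon\in(0,1)$ there is a $C$ with the following property. Let $n\ge C$, $k\ge C\ln m$ and $\gamma\in(0,1]$, and let $m=2kM$ for an integer $M\ge n^2$. For every plain score, every $\lambda\ge1$, every initial state and every $t\ge1$, there is an input such that no sequence repeats a window, some state has consensus at least $1-\epsilon$, and*
$$\Pr\left[\mathbb C(\lambda)\text{ reaches consensus at least }\tfrac{1+3\gamma}4\text{ within }t\text{ steps}\right]\le e^3\,t\,(M/n^2)^{-(\gamma^2-\epsilon)n}.$$

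*Proof.* Assume $\gamma^2>\epsilon$, and put $\eta=\epsilon/12$. Repeat the previous construction with $R=M/n^2$ and $r-1=\lceil(\gamma^2-\epsilon)n\rceil\le(\gamma^2-11\eta)n$.

Each sequence is a circle of $2M$ codewords. Number them consecutively modulo $2M$, beginning at a uniformly random number chosen independently for each sequence. Overwrite both the first and the last $h=\lceil\log_4(2M)\rceil$ letters of each codeword with its number in base $4$. This affects $2h$ letters of each window, and $4h\le\eta k$ for large $C$.

The law of a window still depends only on its sequence, the color of its segment and its position in that segment. If we replace $\omega(c)$ by its expectation before choosing $N$, then (5) holds in expectation. So some coloring and some numbering satisfy $Z_{r-1}\le e^3R^{-(r-1)}Z_0$.

By (2), selected windows of different colors now agree in at most $(1/4+6\eta)k$ positions. By Lemma 3, states of level at most $r-1$ have consensus less than $(1+3\gamma)/4$. Lemma 1 and rotation give the probability bound. Selecting a modified copy of $y_*$ in every sequence gives consensus at least $1-2h/k\ge1-\epsilon$.

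Finally, suppose two windows of one sequence are equal. They share an interval of length at least $k/3-2h\ge k/4$ that is unmodified, and inside a single codeword, in both. By Lemma 2(b), they start at the same position within their segments. The longer piece of each window contains the full number of its codeword. These numbers agree, so the two offsets coincide. □

### 2.5 Optimality of an Urn Score

We now match Proposition 2. Let $N_w(x)$ be the number of windows of $x$ equal to $w$, and define
$$W(x)=\prod_w\prod_{j=1}^{N_w(x)-1}(1+jnm),\qquad \lambda=\prod_{j=1}^{n-1}(1+jnm),\qquad f(x)=\log_\lambda W(x).$$
We have $1\le W\le\lambda\le(n^2m)^n$, so $f$ is a plain score. We call it the *urn score* and always use it with this $\lambda$.

Put $\alpha=1/(nm)$, and write $\alpha^{(j)}=\alpha(\alpha+1)\cdots(\alpha+j-1)$. Then $W(x)$ is proportional to $\prod_w\alpha^{(N_w(x))}$, and hence to the probability that a Pólya urn produces $v_1,\dots,v_n$ [BM73].

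**Proposition 4.** *Suppose the input has a perfect motif $u$ with $R(u)\le R$. Let $1\le r\le n$ and $T=2n^5m^2R^r$. From any initial state, the chain with the urn score reaches a state with at least $r$ windows equal to $u$ within $\lceil T(n\ln(nm)+\ln\delta^{-1})\rceil$ steps, except with probability at most $\delta$.*

*Proof.* Define the level of $x$ to be $N_u(x)$. We will show that
$$\|g\|^2\le T\,\mathcal E(g)\quad\text{for every }g\text{ that vanishes on levels }r\text{ and above.} \tag{6}$$
To do so, we write $\pi$ as a mixture of simpler measures. For each of them, we compare the weights of the levels and then build a random path that climbs one level per step.

Let $\mathcal V$ be the set of windows in the input other than $u$. We may assume it is nonempty. Put $\theta=\alpha|\mathcal V|\le1$, and let $\xi$ be a Dirichlet$(\alpha,\dots,\alpha)$ probability vector on $\mathcal V$. For $x$ of level $j$, define
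$$W_\xi(x)=\alpha^{(j)}\theta^{(n-j)}\prod_{i:\,v_i\ne u}\xi(v_i).$$
The Dirichlet moment formula gives $\mathbf E\,W_\xi(x)=\prod_w\alpha^{(N_w(x))}$, which is proportional to $\pi(x)$.

Fix $\xi$, and put $\kappa_i=\sum_{w\in\mathcal V}\xi(w)K_i(w)/K_i(u)$. The average of the $\kappa_i$ is at most $R$. Writing $e_d$ for the elementary symmetric polynomials, the total $W_\xi$-weight of level $j$ is
$$Z_j=\alpha^{(j)}\theta^{(n-j)}e_{n-j}(\kappa)\prod_iK_i(u).$$
By Newton's inequalities, the sequence $e_d(\kappa)/\binom nd$ is log-concave. Its first ratio is at most $R$, so $e_d(\kappa)\le R\,\frac{n-d+1}d\,e_{d-1}(\kappa)$. Together with $\theta\le1$, this gives $Z_j\le R\,\frac{j+1}{j+\alpha}\,Z_{j+1}$. Since $\prod_{j<r}\frac{j+1}{j+\alpha}\le r/\alpha$, we obtain
$$Z_j\le\Gamma Z_{j'}\quad\text{for }j\le j'\le r,\qquad\text{where }\Gamma=n^2mR^r. \tag{7}$$

For $Z_j>0$, let $\mu_j$ be $W_\xi$ normalized on level $j$. Under $\mu_j$, the set $A=\{i:v_i\ne u\}$ has size $d=n-j$ and probability proportional to $\prod_{i\in A}\kappa_i$.

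These random sets can be nested for consecutive sizes. This is a form of Efron's monotonicity theorem [Efr65], and we include the argument. Discard the indices with $\kappa_i=0$ and induct on the number remaining. A given index $i$ belongs to $A$ with probability $\kappa_ie'_{d-1}/(\kappa_ie'_{d-1}+e'_d)$, where $e'$ omits $\kappa_i$. By log-concavity, this probability is nondecreasing in $d$. We can therefore arrange that $i$ belongs to the larger set whenever it belongs to the smaller. If it belongs to both sets or to neither, use induction. Otherwise the remaining parts have the same law, and we take them equal.

Given $A$, the offsets are independent, and the law of $x_i$ depends only on whether $i\in A$. So $\mu_j$ and $\mu_{j+1}$ have a coupling supported on neighbors. Chaining these couplings gives a random path $X_j,\dots,X_r$ in which $X_i$ has law $\mu_i$. By (7), for $j\le i<r$,
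$$Z_j\Pr[X_i=x,\ X_{i+1}=x']\le Z_j\min\{\mu_i(x),\mu_{i+1}(x')\}\le\Gamma\min\{W_\xi(x),W_\xi(x')\}.$$
Since $g(X_r)=0$, Cauchy–Schwarz gives $g(X_j)^2\le r\sum_{i=j}^{r-1}(g(X_i)-g(X_{i+1}))^2$. Multiply by $Z_j$, take expectations and sum over $j<r$:
$$\sum_xW_\xi(x)g(x)^2\le r^2\Gamma\sum_{\{x,x'\}}\min\{W_\xi(x),W_\xi(x')\}\,(g(x)-g(x'))^2 .$$
Now average over $\xi$, as in the analysis of Metropolis chains for mixtures [MR02]. The expectation of a minimum is at most the minimum of the expectations, so $\|g\|^2\le2nm\,r^2\Gamma\,\mathcal E(g)$. This proves (6).

Let $P_0$ be the restriction of $P$ to the levels below $r$. It is positive semidefinite, and by (6) its norm is at most $1-1/T$. The probability of staying below level $r$ for $t$ steps from $x$ is therefore
$$(P_0^t\mathbf 1)(x)\le\pi(x)^{-1/2}e^{-t/T}.$$
The result follows from $\pi(x)\ge1/(\lambda m^n)\ge(nm)^{-2n}$. □

Since $R\le m$, Propositions 2 and 4 agree up to a factor polynomial in $n$ and $m$. In the range of Proposition 2, the urn score is thus optimal among plain scores up to such a factor, for all $R$ and $r$ at once.

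The same proof supplies both ingredients sought in [Pei04] when $R=1$. It also shows how word counts can remove the dependence on $R$. Put $K(w)=\sum_iK_i(w)$, and define the *corrected urn score* by
$$\lambda'=\lambda(nm)^n,\qquad f'(x)=\log_{\lambda'}\left(W(x)\prod_{i=1}^n\frac{nm}{K(v_i)}\right).$$
This score has order $k$, and we use it with the parameter $\lambda'$.

**Proposition 5.** *Suppose a word $u$ of length $k$ occurs exactly once in each sequence. Let $x^*$ be the state that selects it everywhere, and let $T=2n^5m^2$. With the corrected urn score,*
$$\pi(x^*)\ge1/T\qquad\text{and}\qquad\tau_x(\delta)\le\left\lceil T\left(3n\ln(nm)+\ln\delta^{-1}\right)\right\rceil\quad\text{for all }x\in\Omega.$$
*The same holds with the urn score itself if no word of length $k$ occurs more than $n$ times in the input.*

*Proof.* In the second case $R(u)=1$, so (6) holds with $r=n$ and this $T$. For the corrected score, repeat the proof of (6) with $\xi(w)$ replaced by $n\xi(w)/K(w)$ in the definitions of $W_\xi$ and $\kappa_i$. Since $K(u)=n$, the mixture is proportional to the new stationary distribution. The $\kappa_i$ now average to exactly $1$, so (6) holds here too.

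Level $n$ consists of $x^*$ alone. Hence $\mathrm{Var}_\pi(g)\le\|g-g(x^*)\|^2\le T\mathcal E(g)$ for every $g$. Also $\pi(x)\ge(nm)^{-3n}$, so (1) gives the mixing bound. Applying (6) to the indicator of $\Omega\setminus\{x^*\}$ gives $1-\pi(x^*)\le T\pi(x^*)/2$, and therefore $\pi(x^*)\ge1/T$. □

For $m\ge(nk)^C$, the hard inputs of Proposition 1 can be taken to satisfy the hypothesis of Proposition 5. On this class of inputs, a score of order $k$ finds a perfect motif in polynomial time from every initial state. Every score of order at most $\epsilon k/12$ needs about $m^{(1-\epsilon)n}$ steps in the worst case.

## 3 Further Work

Peikert suspected that canonical paths are inherently limited when there are two different good motifs, and that other techniques might do better. The urn score confirms both suspicions. Suppose no sequence repeats a window and there are two perfect motifs. By Proposition 5, the chain mixes rapidly and the two corresponding states each have mass at least $1/T$. Any path between them visits a state with $j=\lfloor n/2\rfloor$ copies of the first motif. Its mass, relative to either endpoint, is at most $\alpha^{(j)}\alpha^{(n-j)}/\alpha^{(n)}\le\binom nj^{-1}$. So every choice of one path per pair of states has congestion at least $\binom nj/T$.

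Uniformly random restarts escape our lower bounds for perfect motifs. Let $f(x)$ be the fraction of windows equal to $v_1$ when $v_1=v_2$, let it be $0$ otherwise, and take $\lambda=(nm)^{3n}$. A random start puts the first two windows on a perfect motif with probability at least $m^{-2}$. Each move that lowers the score is accepted with probability at most $(nm)^{-3}$. With constant probability, all the other windows then join the first two within $O(nm\ln n)$ steps. This argument does not use mixing. We do not know whether a single plain score with random restarts can approximate the best consensus on every input.

We also do not know whether the exponent $\gamma^2$ in Proposition 1 is the right one for $\gamma<1$. On inputs with a perfect motif, Proposition 4 gives an upper bound with exponent $(1+3\gamma)/4$, and the two meet only at $\gamma=1$. Finally, our constructions need room for spacers. When $m=k$, all windows of a sequence overlap, and it remains open whether a score can exploit this.
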